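\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[shortlabels]{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{result}{Result}[section]
\newtheorem{remark}{Remark}

\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\F}{_{\mathrm{F}}}
\newcommand{\rowmax}{_{2\to\infty}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\eye}{\mathbf{I}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
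\newcommand{\bC}{\mathbf{C}}\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\bK}{\mathbf{K}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bg}{\mathbf{g}}\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\bPi}{\bm{\Pi}}\newcommand{\bDelta}{\bm{\Delta}}
\newcommand{\bGamma}{\bm{\Gamma}}\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\btheta}{\bm{\theta}}\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bzeta}{\bm{\zeta}}\newcommand{\bgamma}{\bm{\gamma}}
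\newcommand{\bmu}{\bm{\mu}}

\title{Spectral-Assisted Network Variational Inference: A Short Proof of
Asymptotic Efficiency and the Bernstein--von Mises Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extended surrogate likelihood of Wu and Xie estimates the latent
positions of a generalized random dot product graph one vertex at a time,
with a spectral embedding standing in for the other vertices. Its maximizer
is asymptotically efficient, and the Gaussian variational posterior built
from it has a Bernstein--von Mises limit. This paper gives a short,
self-contained proof of these theorems. Up to a linear change of parameter,
the surrogate likelihood depends on the embedding only through its column
space. In a suitable basis of that space, one exact matrix identity controls
the spectral error, and concavity reduces the remaining work to the score at
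a single point and one bound on the Hessian. No entrywise eigenvector theorem,
one-step estimator, chaining or decoupling inequality is invoked. The argument
also gives more: all conclusions hold whenever the expected degrees grow faster
than $\log n$, and for dense graphs the total variation error of the
variational posterior improves from $(\log n)^{-1/2}$ to $\{(\log n)/n\}^{1/2}$.
\end{abstract}

\noindent\textbf{Keywords:} Bernstein--von Mises theorem, generalized random
dot product graph, spectral projector, surrogate likelihood, variational inference

\section{Introduction}\label{sec:intro}

Many statistical models for networks attach an unobserved vector to each vertex
and let these vectors determine the edge probabilities. Examples are the
stochastic block model \citep{hll83}, the random dot product graph
\citep{ys07}, and the generalized random dot product graph (GRDPG) of
\citet{rctp22}, which contains both. The usual estimator of the latent vectors
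is the adjacency spectral embedding (ASE) of \citet{stfp12}.

The ASE makes no use of the Bernoulli form of the edges, and \citet{xx23} showed
that one Newton step on the likelihood lowers its asymptotic covariance.
\citet{xie24} carried the theory of this one-step estimator to graphs with
logarithmic degrees. \citet{xw24} studied general estimating equations with a
plugged-in embedding, and \citet{wx25b} constructed a concave surrogate
log-likelihood on the unit ball. \citet{wx25a} then introduced the extended
surrogate likelihood (ESL), which is defined on all of $\R^d$ and so permits
Gaussian variational inference (VI). Their main results are the asymptotic
efficiency of the maximizer of the ESL (their Theorem 3.2) and Bernstein--von
Mises theorems for the posterior and its variational approximation (their
Theorems 3.3--3.5).

The only proof of these results known to us is the original one. It starts from
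the entrywise eigenvector expansion of \citet{xie24}, and obtains consistency by
a chaining bound on the gradient of the ESL. Asymptotic normality comes from a
comparison with the one-step estimator. The expansion of that estimator is
stated with its proof omitted, as a variant of a theorem whose proof takes over
twenty pages of the arXiv version of \citet{xie24}. The sum of squared errors is
treated by a decoupling inequality for $U$-statistics. The posterior is analyzed
twice, in total variation and in Kullback--Leibler (KL) divergence, each time by
splitting $\R^d$ into a central region and a tail.

In this paper, we prove all four theorems directly. Besides textbook facts,
we use only the spectral norm bound for random graphs and the Davis--Kahan
theorem, both of which also underlie the original proof. Three observations
account for the saving. First, the embedding may be replaced by the projection
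of the true latent position matrix onto the leading eigenspace of the adjacency
matrix. This projection needs no alignment, treats positive and negative
eigenvalues together, and satisfies an exact linear equation. Second, since the
ESL is concave, its score has to be estimated at one point only, and a
conditional variance suffices for the remainder. Third, a single Hessian bound
holds on all of $\R^d$, so the posterior needs no truncation.

Several ingredients are borrowed. Leave-one-out comparison of eigenspaces,
closed by a self-bounding inequality, is the method of \citet{afwz20}, and
\citet{xie24} developed it for the present model. The projection of the true
eigenvectors onto the sample eigenspace occurs as an intermediate quantity in
that literature; see \citet{ccfm21}. Here it serves as the design matrix of the
likelihood. Localizing a maximizer by concavity is classical \citep{hp93}.
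Convexity is used to control posterior tails by \citet{kr24} and
\citet{brunel26}, and \citet{dehaene19} relates the KL error of a Laplace
approximation to the variance of the log density ratio. The passage from a KL
bound to the variational posterior, by optimality and Pinsker's inequality, is
that of \citet{wx25a}.

Section \ref{sec:model} defines the model and the estimators. Section
\ref{sec:theory} states the theorems and describes the change of basis, and
Section \ref{sec:discussion} is a brief discussion. Four lemmas are proved in
Appendix \ref{app:prelim}, and the theorems in Appendix \ref{app:main}.

\medskip\noindent
\textit{Notations}: We put $[n]=\{1,\ldots,n\}$. The norm $\|\cdot\|$ is
Euclidean for vectors and spectral for matrices, $\|\cdot\|\F$ is the Frobenius
norm, and $\|\bM\|\rowmax$ is the largest norm of a row $\bM_{i*}$ of $\bM$.
For symmetric $\bM$ we put $|\bM|=(\bM^2)^{1/2}$, and $\preceq$ is the positive
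semidefinite order. The density of $\mathrm{N}_d(\bmu,\bSigma)$ is
$\phi_d(\cdot\mid\bmu,\bSigma)$. Both $a\lesssim b$ and $a=O(b)$ mean that $a$,
or its norm, is at most $Cb$. Here $C$ depends only on the constants
$c,\delta,\lambda$ below, and on $C_\pi$ when a prior is present. In particular,
it never depends on $n$ or on a vertex.

\section{The random graph model and the extended surrogate likelihood}
\label{sec:model}

\subsection{Background on the model and its spectral embedding}

Let $d=p+q$ and $\eye_{p,q}=\mathrm{diag}(\eye_p,-\eye_q)$.

\begin{definition}[GRDPG]
Let $\bX\in\R^{n\times d}$ be such that $\bP=\bX\eye_{p,q}\bX\T$ has entries in
$[0,1]$. We write $\bA\sim\mathrm{GRDPG}(\bX)$ if $\bA$ is symmetric and its
entries $A_{ij}$, $i\le j$, are independent $\mathrm{Bernoulli}(P_{ij})$
variables.
\end{definition}

\begin{definition}[Signature-adjusted ASE]
Let the diagonal matrix $\bS$ hold, in decreasing order, the $d$ eigenvalues of
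$\bA$ of largest modulus, and let the columns of $\bU$ be corresponding
orthonormal eigenvectors. The signature-adjusted ASE is
$\widetilde\bX=[\widetilde\bx_1,\ldots,\widetilde\bx_n]\T
=\bU|\bS|^{1/2}\mathrm{sgn}(\bS)$.
\end{definition}

\subsection{The surrogate likelihood and the variational posterior}

Fix $\tau_n\in(0,1)$. Let $\psi_n$ be the $C^2$ function on $\R$ that equals
$\log t$ on $[\tau_n,1]$ and is quadratic on each side of this interval. Thus
\begin{equation}\label{eq:psi}
-\psi_n''(t)=\min\{1,\max(t,\tau_n)\}^{-2}\in[1,\tau_n^{-2}].
\end{equation}
The ESL function of vertex $i$ \citep{wx25a} is
\[
\widehat\ell_{in}(\bx)=\sum_{j=1}^n\{A_{ij}\psi_n(\bx\T\widetilde\bx_j)
+(1-A_{ij})\psi_n(1-\bx\T\widetilde\bx_j)\},\qquad\bx\in\R^d,
\]
and $\widehat\bx_i$ denotes its maximizer. A prior density $\pi_i$ gives the
posterior $\pi_{in}(\bx\mid\bA)\propto\exp\{\widehat\ell_{in}(\bx)\}\pi_i(\bx)$.
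The variational posterior $q_{in}^*$ minimizes
$\KL(\,\cdot\,\|\,\pi_{in}(\cdot\mid\bA))$ over all nondegenerate Gaussian
densities on $\R^d$, and $\bx_i^*$ denotes its mean. An estimator is set to zero
if the problem defining it has no unique solution.

\section{Large sample theory of spectral-assisted inference}\label{sec:theory}

\subsection{Theoretical properties}

The matrix $\bX_0=[\bx_{01},\ldots,\bx_{0n}]\T$ is deterministic and may change
with $n$.

\begin{assumption}\label{as:model}
For constants $\delta\in(0,1/2)$ and $\lambda>0$:
\begin{enumerate}[(a),itemsep=0pt]
\item $p$ and $q$ are fixed, and $\bA\sim\mathrm{GRDPG}(\rho_n^{1/2}\bX_0)$
with $\rho_n\in(0,1]$;
\item $\|\bx_{0i}\|\le1$ and
$s_{ij}:=\bx_{0i}\T\eye_{p,q}\bx_{0j}\in[\delta,1-\delta]$ for all $i,j\in[n]$;
\item $n^{-1}\bX_0\T\bX_0\succeq\lambda\eye_d$;
\item $\eps_n:=\{(\log n)/(n\rho_n)\}^{1/2}\to0$;
\item $\delta^2<\tau_n/\rho_n<\delta/2$;
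\item $\bX_0\T\bX_0$ is block diagonal, with blocks of sizes $p$ and $q$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:prior}
Each $\pi_i$ is positive, and $\log\pi_i$ is concave and twice differentiable.
For a constant $C_\pi$, we have $\|\nabla^2\log\pi_i\|\le C_\pi$ everywhere and
$\|\nabla\log\pi_i\|\le C_\pi$ at some point of the closed unit ball.
\end{assumption}

These conditions follow from Assumptions 1 and 2 of \citet{wx25a}, who also
require, among other things, gaps between the distinct eigenvalues of
$n^{-1}\bX_0\T\bX_0$. Improper priors such as $\pi_i\equiv1$ are allowed. Taking
traces in (c) gives $d\le1/\lambda$, so constants may depend on $d$. Throughout,
``$n$ is large'' means that $n\ge3$ and $\eps_n$ is below a small constant of the
kind described in the notations. The normalized Fisher information of vertex $i$ is
\begin{equation}\label{eq:fisher}
\bG_{0in}=\frac1n\sum_{j=1}^n
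\frac{\eye_{p,q}\bx_{0j}\bx_{0j}\T\eye_{p,q}}{s_{ij}(1-\rho_ns_{ij})},
\qquad\text{and}\qquad
\lambda\eye_d\preceq\bG_{0in}\preceq\delta^{-2}\eye_d.
\end{equation}
(The main text of \citet{wx25a} displays this matrix without $\eye_{p,q}$;
their appendix uses \eqref{eq:fisher}.) In all three theorems, $\bW$ is the
random orthogonal matrix defined in \eqref{eq:KW} below.

\begin{theorem}\label{thm:mesle}
Let Assumption \ref{as:model} hold.
\begin{enumerate}[(a),itemsep=0pt]
\item For every $c>0$ and all large $n$, with probability greater than
$1-n^{-c}$, every $\widehat\ell_{in}$ has a unique maximizer and
\[
\max_{i\in[n]}\|\bW\T\widehat\bx_i-\rho_n^{1/2}\bx_{0i}\|
\lesssim\sqrt{(\log n)/n}.
\]
\item For every vertex $i$, which may depend on $n$,
$\sqrt n\,\bG_{0in}^{1/2}(\bW\T\widehat\bx_i-\rho_n^{1/2}\bx_{0i})
\to\mathrm{N}_d(\zero,\eye_d)$ in distribution.
\item $\sum_{i=1}^n\|\bW\T\widehat\bx_i-\rho_n^{1/2}\bx_{0i}\|^2
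-n^{-1}\sum_{i=1}^n\mathrm{tr}(\bG_{0in}^{-1})\to0$ in probability.
\end{enumerate}
\end{theorem}

The next theorem compares the exact and the variational posterior with the
Gaussian density
$\phi_{in}=\phi_d(\cdot\mid\widehat\bx_i,(n\bW\bG_{0in}\bW\T)^{-1})$.

\begin{theorem}\label{thm:bvm}
Let Assumptions \ref{as:model} and \ref{as:prior} hold. For every $c>0$ and all
large $n$, with probability greater than $1-n^{-c}$, the following holds for all
$i\in[n]$. The posterior is proper, $q_{in}^*$ exists and is unique, and
\[
\int_{\R^d}|\pi_{in}(\bx\mid\bA)-\phi_{in}(\bx)|\diff\bx\lesssim\eps_n,
\qquad
\int_{\R^d}|q_{in}^*(\bx)-\phi_{in}(\bx)|\diff\bx\lesssim\eps_n.
\]
\end{theorem}

The variational mean therefore inherits the efficiency of the maximizer.

\begin{theorem}\label{thm:mean}
Under Assumptions \ref{as:model} and \ref{as:prior}, the error bound in Theorem
\ref{thm:mesle}(a) and the limits in Theorem \ref{thm:mesle}(b) and (c) hold
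with $\bx_i^*$ in place of $\widehat\bx_i$.
\end{theorem}

\begin{remark}[Comparison with the original statements]
Theorem \ref{thm:mesle} contains Theorem 3.2 of \citet{wx25a}, where part (c)
requires $(\log n)^4/(n\rho_n)\to0$. Theorems \ref{thm:bvm} and \ref{thm:mean}
contain their Theorems 3.3--3.5. Those assume $\rho_n=1$, and give the rates
$1/\log n$ and $(\log n)^{-1/2}$ for the two integrals. Also, the remainder bound
displayed in their proof of part (b) has a term $(\log n)/(n\rho_n^{1/2})$, which
is $o(n^{-1/2})$ only if $(\log n)^2/(n\rho_n)\to0$. The mean square bound
\eqref{eq:expansion} below covers the whole stated range.
\end{remark}

\subsection{The change of basis}\label{subsec:basis}

Put $\bY=\bX_0\eye_{p,q}$, with rows $\by_j\T$. Regress $\rho_n^{1/2}\bY$ on
$\widetilde\bX$, and let $\bW$ be the orthogonal polar factor of the coefficient
matrix:
\begin{equation}\label{eq:KW}
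\bK=\rho_n^{1/2}(\widetilde\bX\T\widetilde\bX)^{-1}\widetilde\bX\T\bY,
\qquad\bW=\bK(\bK\T\bK)^{-1/2}.
\end{equation}
We set $\bW=\eye_d$ if either inverse fails to exist. Otherwise
$\widetilde\bX\bK=\rho_n^{1/2}\bZ$, where $\bZ=\bU\bU\T\bY$ is the projection of
$\bY$ onto the leading eigenspace of $\bA$. Writing $\bz_j\T$ for the rows of
$\bZ$, we have
\begin{equation}\label{eq:L}
L_i(\btheta):=\frac{\widehat\ell_{in}(\rho_n^{1/2}\bK\btheta)}{n\rho_n}
=\frac1{n\rho_n}\sum_{j=1}^n\{A_{ij}\psi_n(\rho_n\btheta\T\bz_j)
+(1-A_{ij})\psi_n(1-\rho_n\btheta\T\bz_j)\}.
\end{equation}
This is a binary regression with true coefficient $\bx_{0i}$, in which the
covariates $\by_j$ have been perturbed to $\bz_j$. The sample eigenvalues, their
signs and the choice of eigenvectors no longer appear. They enter only through
the $d\times d$ matrix $\bK$, which will be shown to differ negligibly from $\bW$.

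\section{Discussion}\label{sec:discussion}

The efficiency of the ESL maximizer and the Gaussian shape of both posteriors
follow from two properties of \eqref{eq:L}. Its score at the truth is close to
the score one would have if the $\by_j$ were known (Lemma \ref{lem:score}). Its
Hessian departs from the Fisher information at most linearly in the distance
from the truth (Lemma \ref{lem:hessian}). The second property holds with
constants free of $\rho_n$, which is why the Bernstein--von Mises theorem extends
to sparse graphs at no cost. As in \citet{wx25a}, the theorems concern the exact
variational optimum and not the iterates of an algorithm. We do not claim that
the rate $\eps_n$ in Theorem \ref{thm:bvm} is optimal.

\appendix

\section{Preliminary Results}\label{app:prelim}

In both appendices Assumption \ref{as:model} is in force, $c>0$ is fixed, and
$n$ is large. We abbreviate $\rho=\rho_n$, $\eps=\eps_n$, $\bG_i=\bG_{0in}$ and
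$m=n\rho$, so that
\[
\sqrt m\,\eps=\sqrt{\log n}\ge1.
\]
Let $\bP=\expect\bA=\rho\bY\eye_{p,q}\bY\T$, $\bE=\bA-\bP$ and
$\bB=\rho\eye_{p,q}\bY\T\bY$. By Assumption \ref{as:model}(f), $\bB$ is
symmetric, and
\begin{equation}\label{eq:B}
\bP\bY=\bY\bB,\qquad
\lambda m\eye_d\preceq|\bB|=\rho\bY\T\bY\preceq m\eye_d.
\end{equation}
Thus $\bP$ has the same column space as $\bY$, and its $d$ nonzero eigenvalues
have modulus at least $\lambda m$. For symmetric $\bM$, let $\bPi(\bM)$ be the
spectral projector for the eigenvalues of modulus at least $\lambda m/2$. We use
the following two published results.

\begin{result}[{\citealp[Theorem 5.2]{lr15}}]\label{res:norm}
Let $\bA$ be the adjacency matrix of a random graph on $n$ vertices with
independent edges, and let $m\ge\max\{\log n,\;n\max_{i,j}\expect A_{ij}\}$. For
each $r>0$ there is a constant $C_r$ such that
$\|\bA-\expect\bA\|\le C_r\sqrt m$ with probability at least $1-n^{-r}$.
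(Self-loops change this norm by at most one.)
\end{result}

\begin{result}[{the $\sin\Theta$ theorem of \citealp{dk70}}]\label{res:dk}
Suppose that each of the symmetric matrices $\bM,\bM'$ has $d$ eigenvalues of
modulus at least $3\lambda m/4$, and all others of modulus at most
$\lambda m/4$. Then
\[
\|\bPi(\bM)-\bPi(\bM')\|\le\frac{2}{\lambda m}\|(\bM-\bM')\bPi(\bM')\|.
\]
\end{result}

Let $\bE^{(i)}$ be $\bE$ with its $i$th row and column set to zero, and put
\[
\bPi=\bPi(\bA),\quad\bZ=\bPi\bY,\quad\bDelta=\bZ-\bY,\qquad
\bPi^{(i)}=\bPi(\bP+\bE^{(i)}),\quad\bZ^{(i)}=\bPi^{(i)}\bY.
\]
On the event $\Omega$ below we shall have $\bPi=\bU\bU\T$, so this $\bZ$ agrees
with that of Section \ref{subsec:basis}. The matrix
$\bZ^{(i)}=[\bz_1^{(i)},\ldots,\bz_n^{(i)}]\T$ is independent of the row
$\bE_{i*}$. Finally, define
\begin{gather*}
\bw_i(\bz)=\frac{\bz}{\bx_{0i}\T\bz\,(1-\rho\bx_{0i}\T\bz)},\qquad
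\bV_i=[\bw_i(\by_1),\ldots,\bw_i(\by_n)]\T,\\
\bxi_i=\frac1{\sqrt m}\sum_{j=1}^nE_{ij}\bw_i(\by_j),\qquad
\bGamma_{ij}=\Big\{\frac1{s_{ij}^2}-\frac{\rho^2}{(1-\rho s_{ij})^2}\Big\}
\by_j\by_j\T.
\end{gather*}
Since $\bx_{0i}\T\by_j=s_{ij}\in[\delta,1-\delta]$, the map $\bw_i$ is bounded and
Lipschitz on each ball $\|\bz-\by_j\|\le\delta/2$, with constants depending only
on $\delta$. Since $\mathrm{var}(E_{ij})=\rho s_{ij}(1-\rho s_{ij})$, the vector
$\bxi_i$ has mean zero and covariance $\bG_i$.

\begin{lemma}[The good event]\label{lem:event}
There is an event $\Omega$ with $\prob(\Omega)>1-n^{-c}$ on which, for all
$i\in[n]$:
\begin{enumerate}[(a),itemsep=0pt]
\item $\|\bE\|\lesssim\sqrt m$;
\item $\|\sum_jE_{ij}v_j\|\lesssim m\eps\max_j\|v_j\|$ for each of the four
choices $v_j=1$, $\bw_i(\by_j)$, $\bGamma_{ij}$, $\bz_j^{(i)}$; in particular,
$\sum_jA_{ij}\lesssim m$;
\item $\|\bY\T\bE\bY\|+\|\bV_i\T\bE\bY\|\lesssim n\sqrt{\log n}$.
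\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Result \ref{res:norm} with $r=c+1$. For scalars $v_1,\ldots,v_n$
independent of $\bE_{i*}$, and for deterministic $\bu,\bv\in\R^n$, Bernstein's
and Hoeffding's inequalities give, respectively,
\[
\prob\Big\{\Big|\sum_jE_{ij}v_j\Big|>(\sqrt{2mt}+t)\max_j|v_j|\Big\}\le2e^{-t},
\qquad
\prob\{|\bu\T\bE\bv|>\sqrt t\,\|\bu\|\|\bv\|\}\le2e^{-t}.
\]
Take $t=(c+2)\log n$ and a union bound over the $O(n)$ scalar entries in (b) and
(c). The columns of $\bY$ and $\bV_i$ have norm $O(\sqrt n)$.
\end{proof}

\begin{lemma}[The projected latent positions]\label{lem:spectral}
On $\Omega$, for all $i\in[n]$:
\begin{enumerate}[(a),itemsep=0pt]
\item $\rho\|\bDelta\|\F^2+\rho\|\bZ^{(i)}-\bY\|\F^2\lesssim1$;
\item $\|\bDelta\|\rowmax+\|\bZ-\bZ^{(i)}\|\F\lesssim\eps$;
\item $\rho\|\bV_i\T\bDelta\|\lesssim\sqrt{\log n}$;
\item $\bS$ and $\bK$ are invertible, and $\sqrt m\,\|\bK-\bW\|\lesssim\eps$.
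\end{enumerate}
\end{lemma}

\begin{proof}
We have $\|\bE^{(i)}\|\le\|\bE\|\le\lambda m/4$. By Weyl's inequality,
$\bPi=\bU\bU\T$, $|\bS|\succeq(3\lambda m/4)\eye_d$, and Result \ref{res:dk}
applies to any two of $\bP$, $\bA$ and $\bP+\bE^{(i)}$. Hence $\bPi$ and
$\bPi^{(i)}$ are within $O(m^{-1/2})$ of $\bPi(\bP)$. As $\bPi(\bP)\bY=\bY$ and
$\|\bY\|\F\le\sqrt n$, this proves (a).

Since $\bZ\T\bDelta=\zero$, we have
$\bZ\T\bZ=\bY\T\bY-\bDelta\T\bDelta\succeq(\lambda n/2)\eye_d$. Therefore
$\bPi=\bZ(\bZ\T\bZ)^{-1}\bZ\T$, and for any matrix $\bM$ with $n$ columns,
\begin{equation}\label{eq:basis}
\|\bM\bPi\|\lesssim n^{-1/2}\|\bM\bZ\|.
\end{equation}
The same holds for the pairs $(\bPi^{(i)},\bZ^{(i)})$ and $(\bPi(\bP),\bY)$. The
remaining parts come from one identity. As $\bPi$ commutes with $\bA$, and
$\bA\bY=\bY\bB+\bE\bY$ by \eqref{eq:B},
\begin{equation}\label{eq:key}
\bA\bZ-\bZ\bB=\bPi\bE\bY,
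\qquad\text{equivalently}\qquad
\bDelta\bB=\bE\bY+\bA\bDelta-\bPi\bE\bY.
\end{equation}

For (b), let $\kappa=\max\{1,\|\bZ\|\rowmax,\max_k\|\bZ^{(k)}\|\rowmax\}$. Row $i$
of $(\bE-\bE^{(i)})\bZ^{(i)}$ is $\bE_{i*}\bZ^{(i)}$, which is $O(m\eps\kappa)$ by
Lemma \ref{lem:event}(b). Row $j\ne i$ is $E_{ji}(\bz_i^{(i)})\T$, and these rows
together have Frobenius norm at most $\|\bE\|\kappa\lesssim m\eps\kappa$. Result
\ref{res:dk} and \eqref{eq:basis} now give
\begin{equation}\label{eq:loo}
\|\bZ-\bZ^{(i)}\|\F\le\sqrt n\,\|\bPi-\bPi^{(i)}\|
\lesssim m^{-1}\|(\bE-\bE^{(i)})\bZ^{(i)}\|\lesssim\eps\kappa.
\end{equation}
Write \eqref{eq:key} as $\bDelta\bB=\bE\bZ+\bP\bDelta-\bPi\bE\bY$. By
\eqref{eq:loo}, part (a) and \eqref{eq:basis}, respectively, the $i$th rows of the
three terms satisfy
\begin{align*}
\|\bE_{i*}\bZ\|&\le\|\bE_{i*}\bZ^{(i)}\|+\|\bE\|\,\|\bZ-\bZ^{(i)}\|
\lesssim m\eps\kappa,\\
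\|\bP_{i*}\bDelta\|&\le\rho\sqrt n\,\|\bDelta\|\lesssim\sqrt m,\\
\|\bPi_{i*}\bE\bY\|&\lesssim n^{-1/2}\|\bz_i\|\,\|\bE\|\,\|\bY\|
\lesssim\sqrt m\,\kappa.
\end{align*}
Since $\|\bB^{-1}\|\le1/(\lambda m)$, we obtain
$\|\bDelta\|\rowmax\lesssim\eps\kappa$. Together with \eqref{eq:loo} and
$\|\bY\|\rowmax\le1$, this yields $\kappa\le1+O(\eps\kappa)$. Hence $\kappa\le2$,
and (b) follows.

For (c), Lemma \ref{lem:event}(c) gives
\begin{equation}\label{eq:small}
\|\bPi\bE\bY\|\lesssim n^{-1/2}\|\bY\T\bE\bY\|+\|\bPi-\bPi(\bP)\|\,\|\bE\bY\|
\lesssim\sqrt{n\log n}.
\end{equation}
The columns of $\bDelta$ lie in the kernel of $\bPi$, on which $\bA$ has norm at
most $\|\bE\|$ by Weyl's inequality. So
$\|\bA\bDelta\|\le\|\bE\|\|\bDelta\|\lesssim\sqrt n$. Multiplying the second form
of \eqref{eq:key} by $\bV_i\T$, and using Lemma \ref{lem:event}(c) again, we get
$\|\bV_i\T\bDelta\bB\|\lesssim n\sqrt{\log n}$. This proves (c).

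For (d), note that $\widetilde\bX\T\widetilde\bX=|\bS|$,
$\bA\widetilde\bX=\widetilde\bX\bS$ and $\widetilde\bX\bK=\rho^{1/2}\bZ$. In
particular $\bK$ is invertible, and by \eqref{eq:B} and \eqref{eq:key},
\[
\bK\T|\bS|\bK=|\bB|-\rho\bDelta\T\bDelta,\qquad
\widetilde\bX(\bS\bK-\bK\bB)=\rho^{1/2}\bPi\bE\bY.
\]
Recall that $|\bS|\succeq(3\lambda m/4)\eye_d$. The first equation then gives
$\|\bK\|\lesssim1$. The second, with \eqref{eq:small}, gives
$\|\bS\bK-\bK\bB\|\F\lesssim\sqrt{\log n}$. We now use the standard inequality
\[
\big\||\bS|\bK-\bK|\bB|\big\|\F\le\|\bS\bK-\bK\bB\|\F
\]
\citep[cf.][Chapter VII]{bhatia97}. To check it, take orthonormal eigenbases of
$\bS$ and $\bB$, with eigenvalues $\alpha_k$ and $\beta_l$. The two matrices then
arise from $\bK$ by multiplying its $(k,l)$ entry by $|\alpha_k|-|\beta_l|$ and by
$\alpha_k-\beta_l$, respectively. It follows that
\[
(\eye_d-\bK\T\bK)|\bB|=\bK\T(|\bS|\bK-\bK|\bB|)+\rho\bDelta\T\bDelta
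=O(\sqrt{\log n}).
\]
Hence $\|\bK-\bW\|=\|(\bK\T\bK)^{1/2}-\eye_d\|\le\|\bK\T\bK-\eye_d\|
\lesssim\sqrt{\log n}/m=\eps/\sqrt m$.
\end{proof}

\begin{lemma}[The score at the truth]\label{lem:score}
Let $\bg_i=\nabla L_i(\bx_{0i})$. For all $i\in[n]$, we have
$\|\bg_i\|\lesssim\eps$ on $\Omega$, and
\[
\expect\{\one_\Omega\|\sqrt m\,\bg_i-\bxi_i\|^2\}\lesssim\eps^2.
\]
\end{lemma}

\begin{proof}
On $\Omega$, both $\bz_j$ and $\bz_j^{(i)}$ lie within $\delta/2$ of $\by_j$, by
Lemma \ref{lem:spectral}(b). So $\bx_{0i}\T\bz_j\in[\delta/2,1-\delta/2]$, and at
$\btheta=\bx_{0i}$ every argument of $\psi_n$ in \eqref{eq:L} lies in
$[\tau_n,1]$. Differentiating the logarithms gives
\begin{equation}\label{eq:score}
m\bg_i=\sum_j(A_{ij}-\rho\bx_{0i}\T\bz_j)\bw_i(\bz_j)
=\sum_j\{E_{ij}-\rho\bx_{0i}\T(\bz_j-\by_j)\}\bw_i(\bz_j).
\end{equation}
Since $\sum_j(|E_{ij}|+\rho)\lesssim m$, replacing each $\bz_j$ by $\by_j$ changes
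the last sum by $O(m\eps)$. What results is $\sqrt m\,\bxi_i$, which is $O(m\eps)$
by Lemma \ref{lem:event}(b). This proves the first claim.

For the second, rearrange \eqref{eq:score} as
\begin{align*}
m\bg_i-\sqrt m\,\bxi_i
&=\sum_jE_{ij}\{\bw_i(\bz_j^{(i)})-\bw_i(\by_j)\}
+\sum_jE_{ij}\{\bw_i(\bz_j)-\bw_i(\bz_j^{(i)})\}\\
&\quad-\rho\sum_j\{\bw_i(\bz_j)-\bw_i(\by_j)\}(\bz_j-\by_j)\T\bx_{0i}
-\rho\bV_i\T\bDelta\bx_{0i}.
\end{align*}
Up to constants, the last three terms are bounded on $\Omega$ by
$\|\bE\|\,\|\bZ-\bZ^{(i)}\|\F$, $\rho\|\bDelta\|\F^2$ and
$\rho\|\bV_i\T\bDelta\|$. Each is $O(\sqrt{\log n})$ by Lemma \ref{lem:spectral}.
For the first term, let
\[
\Omega_i=\{\|\bZ^{(i)}-\bY\|\rowmax\le\delta/2,\;
\rho\|\bZ^{(i)}-\bY\|\F^2\le C\},
\]
with $C$ the constant in Lemma \ref{lem:spectral}(a). This event contains
$\Omega$ and is determined by $\bE^{(i)}$. Given $\bE^{(i)}$, the variables
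$E_{i1},\ldots,E_{in}$ are independent and centered, with variances at most
$\rho$. The second moment of the first term on $\Omega_i$ is therefore at most
\[
\expect\Big\{\one_{\Omega_i}\,\rho\sum_j
\|\bw_i(\bz_j^{(i)})-\bw_i(\by_j)\|^2\Big\}\lesssim1.
\]
Thus $\expect\{\one_\Omega\|m\bg_i-\sqrt m\,\bxi_i\|^2\}\lesssim\log n=m\eps^2$.
\end{proof}

\begin{lemma}[A global bound on the Hessian]\label{lem:hessian}
Let $\bH_i=-\nabla^2L_i$. On $\Omega$, for all $i\in[n]$ and all $\btheta\in\R^d$,
\[
\|\bH_i(\btheta)-\bG_i\|\lesssim\eps+\|\btheta-\bx_{0i}\|.
\]
\end{lemma}

\begin{proof}
With $a(s)=-\rho^2\psi_n''(\rho s)$ and $b(s)=-\rho\psi_n''(1-\rho s)$,
\begin{equation}\label{eq:H}
\bH_i(\btheta)=\sum_j\Big\{\frac{A_{ij}}m\,a(\btheta\T\bz_j)
+\frac{1-A_{ij}}n\,b(\btheta\T\bz_j)\Big\}\bz_j\bz_j\T.
\end{equation}
We claim that
\begin{equation}\label{eq:lip}
|a(s)-a(s_{ij})|+|b(s)-b(s_{ij})|\lesssim|s-s_{ij}|\qquad\text{for all }s\in\R.
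\end{equation}
On $[\delta/2,1-\delta/2]$ we have $a(s)=s^{-2}$ and $b(s)=\rho(1-\rho s)^{-2}$,
whose derivatives are $O(1)$. Outside this interval, $1+|s|\lesssim|s-s_{ij}|$, so
it suffices to show that $a(s)+b(s)\lesssim1+|s|$ on $\R$. By \eqref{eq:psi} and
$\tau_n>\delta^2\rho$, we have $0<a\le\delta^{-4}$. If $\rho s\le1/2$ then
$0<b(s)\le4$, and otherwise $0<b(s)\le\delta^{-4}/\rho\le2\delta^{-4}s$. This
proves \eqref{eq:lip}.

On $\Omega$, the weights $A_{ij}/m$ and $(1-A_{ij})/n$ have bounded sums over $j$.
Lemma \ref{lem:spectral}(b) gives $\bz_j\bz_j\T=\by_j\by_j\T+O(\eps)$ and
$|\btheta\T\bz_j-s_{ij}|\lesssim\eps+\|\btheta-\bx_{0i}\|$. By \eqref{eq:lip},
replacing $(\btheta,\bz_j)$ by $(\bx_{0i},\by_j)$ in \eqref{eq:H} therefore costs
$O(\eps+\|\btheta-\bx_{0i}\|)$. Since $A_{ij}=\rho s_{ij}+E_{ij}$, the resulting
matrix equals $\bG_i+m^{-1}\sum_jE_{ij}\bGamma_{ij}$. This is $\bG_i+O(\eps)$ by
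Lemma \ref{lem:event}(b).
\end{proof}

\section{Proofs of the Main Results}\label{app:main}

\subsection{Proof of Theorem \ref{thm:mesle}}

\begin{proof}
\textit{Existence, uniqueness and consistency.} Work on $\Omega$. By
\eqref{eq:psi},
$-\nabla^2\widehat\ell_{in}\succeq\widetilde\bX\T\widetilde\bX=|\bS|$. So
$\widehat\ell_{in}$ is strongly concave and has a unique maximizer
$\widehat\bx_i=\rho^{1/2}\bK\widehat\btheta_i$, where $\widehat\btheta_i$
maximizes $L_i$. Write $\widehat\btheta_i=\bx_{0i}+h\bv$ with $h\ge0$ and
$\|\bv\|=1$. Since $\nabla L_i(\widehat\btheta_i)=\zero$,
\begin{equation}\label{eq:ray}
\bg_i=\int_0^h\bH_i(\bx_{0i}+t\bv)\bv\diff t.
\end{equation}
The matrix $\bH_i$ is positive semidefinite everywhere. By Lemma
\ref{lem:hessian}, it dominates $(\lambda/2)\eye_d$ within a constant distance
$h_0>0$ of $\bx_{0i}$. Hence
$(\lambda/2)\min(h,h_0)\le\bv\T\bg_i\le\|\bg_i\|\lesssim\eps$, which for large $n$
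forces $h\lesssim\|\bg_i\|\lesssim\eps$. Applying Lemma \ref{lem:hessian} in
\eqref{eq:ray} now gives
$\bg_i=\bG_i(\widehat\btheta_i-\bx_{0i})+O(\eps\|\bg_i\|)$. By Lemma
\ref{lem:spectral}(d),
\begin{equation}\label{eq:back}
\begin{aligned}
\sqrt n(\bW\T\widehat\bx_i-\rho^{1/2}\bx_{0i})
&=\sqrt m(\widehat\btheta_i-\bx_{0i})+\sqrt m\,\bW\T(\bK-\bW)\widehat\btheta_i\\
&=\sqrt m\,\bG_i^{-1}\bg_i+O(\eps\sqrt m\,\|\bg_i\|+\eps).
\end{aligned}
\end{equation}
As $\sqrt m\,\|\bg_i\|\lesssim\sqrt{\log n}$, this proves (a).

\smallskip\noindent
\textit{Asymptotic normality.} Put
$\bzeta_i=\bG_i^{-1}\bxi_i=\sum_jE_{ij}\bgamma_{ij}$, where the vectors
$\bgamma_{ij}=m^{-1/2}\bG_i^{-1}\bw_i(\by_j)$ are deterministic and $O(m^{-1/2})$.
The covariance of $\bzeta_i$ is $\bG_i^{-1}$. The right side of \eqref{eq:back}
differs from $\bzeta_i$ by $O(\|\sqrt m\,\bg_i-\bxi_i\|+\eps\|\bxi_i\|+\eps)$. By
Lemma \ref{lem:score} and $\expect\|\bxi_i\|^2=\mathrm{tr}(\bG_i)\lesssim1$,
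\begin{equation}\label{eq:expansion}
\sqrt n(\bW\T\widehat\bx_i-\rho^{1/2}\bx_{0i})=\bzeta_i+\br_i,\qquad
\max_{i\in[n]}\expect\{\one_\Omega\|\br_i\|^2\}\lesssim\eps^2.
\end{equation}
The vector $\bG_i^{1/2}\bzeta_i$ has identity covariance and is a sum of
independent centered terms of size $O(m^{-1/2})=o(1)$. By Lindeberg's theorem it
converges in distribution to $\mathrm{N}_d(\zero,\eye_d)$. Since
$\prob(\Omega)\to1$, we have $\br_i\to\zero$ in probability, and (b) follows.

\smallskip\noindent
\textit{The global error.} By \eqref{eq:expansion} and the Cauchy--Schwarz
inequality,
\[
\expect\Big\{\one_\Omega\Big|\sum_i\|\bW\T\widehat\bx_i-\rho^{1/2}\bx_{0i}\|^2
-\frac1n\sum_i\|\bzeta_i\|^2\Big|\Big\}\lesssim\eps.
\]
As $\expect\|\bzeta_i\|^2=\mathrm{tr}(\bG_i^{-1})$, it remains to show that the
variance of $n^{-1}\sum_i\|\bzeta_i\|^2$ tends to zero. Independence within a row
gives
\[
\expect\|\bzeta_i\|^4\le3(\expect\|\bzeta_i\|^2)^2
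+\sum_j\|\bgamma_{ij}\|^4\,\expect E_{ij}^4\lesssim1.
\]
Distinct rows $i$ and $k$ share only the variable $E_{ik}$. Given $E_{ik}$, the
vectors $\bzeta_i$ and $\bzeta_k$ are independent, and
$\expect(\|\bzeta_i\|^2\mid E_{ik})$ equals $\|\bgamma_{ik}\|^2E_{ik}^2$ plus a
constant. Hence
\[
\mathrm{cov}(\|\bzeta_i\|^2,\|\bzeta_k\|^2)
=\|\bgamma_{ik}\|^2\|\bgamma_{ki}\|^2\,\mathrm{var}(E_{ik}^2)\lesssim m^{-2}.
\]
The variance in question is thus $O(n^{-1}+m^{-2})$, which proves (c).
\end{proof}

\subsection{Proof of Theorem \ref{thm:bvm}}\label{subsec:bvm-proof}

\begin{proof}
The argument is deterministic on $\Omega$. Fix $i$ and substitute
$\bx=\widehat\bx_i+n^{-1/2}\bW\bu$. This preserves KL divergences, $L^1$ distances
between densities, and the Gaussian family. The density $\phi_{in}$ becomes
$\phi=\phi_d(\cdot\mid\zero,\bG_i^{-1})$, and the posterior becomes
$\nu\propto e^{-F}$, where
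\[
F(\bu)=\widehat\ell_{in}(\widehat\bx_i)-\widehat\ell_{in}(\bx)
+\log\pi_i(\widehat\bx_i)-\log\pi_i(\bx).
\]
The function $F$ is strongly convex with bounded Hessian, and $F(\zero)=0$. Since
$\nabla\widehat\ell_{in}(\widehat\bx_i)=\zero$ and $\|\widehat\bx_i\|\le2$,
Assumption \ref{as:prior} gives $\|\nabla F(\zero)\|\lesssim n^{-1/2}\le\eps$. Let
$\bR=\bK^{-1}\bW=\eye_d+O(\eps)$. Lemma \ref{lem:hessian} and
$\widehat\btheta_i=\bx_{0i}+O(\eps)$ give
\[
\nabla^2F(\bu)=\bR\T\bH_i(\widehat\btheta_i+m^{-1/2}\bR\bu)\bR+O(n^{-1})
=\bG_i+O\{\eps(1+\|\bu\|)\}.
\]
By Taylor's theorem, the difference $f(\bu)=F(\bu)-\bu\T\bG_i\bu/2$ satisfies
\begin{equation}\label{eq:taylor}
|f(\bu)|\lesssim\eps(\|\bu\|+\|\bu\|^3)\qquad\text{for all }\bu\in\R^d.
\end{equation}
In particular, $F\ge-1$ on the unit ball and $F\ge\lambda/4$ on the unit sphere.
Convexity and $F(\zero)=0$ then give $F(\bu)\ge\lambda\|\bu\|/4$ for
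$\|\bu\|\ge1$. So the posterior is proper, and both $\phi$ and $\phi e^{-f}$ are
$O(e^{-\lambda\|\bu\|/4})$.

Now $\nu=\phi e^{-f}/\int\phi e^{-f}$. The inequalities $\log t\le t-1$ and
$e^{-t}-1+t\le t^2(1+e^{-t})/2$, followed by \eqref{eq:taylor}, yield
\begin{equation}\label{eq:kl}
\KL(\phi\,\|\,\nu)=\int f\phi+\log\int e^{-f}\phi
\le\int(e^{-f}-1+f)\phi
\le\frac12\int f^2(\phi+\phi e^{-f})\lesssim\eps^2.
\end{equation}

The variational problem has a unique solution by the usual convexity argument
\citep{xc22,wx25a}. Indeed, let $\bC$ be lower triangular with positive diagonal.
Up to a constant, the divergence of $\mathrm{N}_d(\bmu,\bC\bC\T)$ from $\nu$ is
$\expect F(\bmu+\bC\bv)-\sum_k\log C_{kk}$, where
$\bv\sim\mathrm{N}_d(\zero,\eye_d)$. This is finite, and it is strongly convex in
$(\bmu,\bC)$ because $F$ is strongly convex and
$\expect\|\bmu+\bC\bv\|^2=\|\bmu\|^2+\|\bC\|\F^2$. It tends to infinity as
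$(\bmu,\bC)$ tends to infinity or some $C_{kk}$ tends to zero. So there is a
unique minimizer $q^*$, which is $q_{in}^*$ in the coordinate $\bu$.

By optimality and \eqref{eq:kl},
$\KL(q^*\,\|\,\nu)\le\KL(\phi\,\|\,\nu)\lesssim\eps^2$. Pinsker's inequality gives
$\int|\phi-\nu|\lesssim\eps$ and $\int|q^*-\nu|\lesssim\eps$, and hence
$\int|q^*-\phi|\lesssim\eps$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mean}}

\begin{proof}
Work on $\Omega$, with the notation of Section \ref{subsec:bvm-proof}. The mean of
$q^*$ is $\bmu=\sqrt n\,\bW\T(\bx_i^*-\widehat\bx_i)$. If $\bmu\ne\zero$, the
half-space $\{\bu:(\bu-\bmu)\T\bG_i\bmu\le0\}$ has mass $1/2$ under $q^*$. Under
$\phi$ it has mass $\Phi(\|\bG_i^{1/2}\bmu\|)$, where $\Phi$ is the standard normal
distribution function. So $\Phi(\|\bG_i^{1/2}\bmu\|)-1/2\lesssim\eps$, and since
$\eps$ is small,
\[
\sqrt n\,\|\bx_i^*-\widehat\bx_i\|=\|\bmu\|\lesssim\eps\qquad\text{for all }i\in[n].
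\]
Consequently, the bound in Theorem \ref{thm:mesle}(a) and the expansion
\eqref{eq:expansion} both hold for $\bx_i^*$. Parts (b) and (c) were deduced from
\eqref{eq:expansion} alone, so they hold for $\bx_i^*$ as well.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abbe et~al.(2020)]{afwz20}
Abbe, E., Fan, J., Wang, K., and Zhong, Y. (2020).
Entrywise eigenvector analysis of random matrices with low expected rank.
\emph{The Annals of Statistics}, 48(3):1452--1474.

\bibitem[Bhatia(1997)]{bhatia97}
Bhatia, R. (1997). \emph{Matrix Analysis}. Springer.

\bibitem[Brunel(2026)]{brunel26}
Brunel, V.-E. (2026).
Bernstein-von Mises theorem for log-concave posteriors. arXiv:2602.10256.

\bibitem[Chen et~al.(2021)]{ccfm21}
Chen, Y., Chi, Y., Fan, J., and Ma, C. (2021).
Spectral methods for data science: A statistical perspective.
\emph{Foundations and Trends in Machine Learning}, 14(5):566--806.

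\bibitem[Davis and Kahan(1970)]{dk70}
Davis, C. and Kahan, W.~M. (1970).
The rotation of eigenvectors by a perturbation. III.
\emph{SIAM Journal on Numerical Analysis}, 7(1):1--46.

\bibitem[Dehaene(2019)]{dehaene19}
Dehaene, G.~P. (2019).
A deterministic and computable Bernstein-von Mises theorem. arXiv:1904.02505.

\bibitem[Hjort and Pollard(1993)]{hp93}
Hjort, N.~L. and Pollard, D. (1993).
Asymptotics for minimisers of convex processes. Preprint, arXiv:1107.3806.

\bibitem[Holland et~al.(1983)]{hll83}
Holland, P.~W., Laskey, K.~B., and Leinhardt, S. (1983).
Stochastic blockmodels: First steps. \emph{Social Networks}, 5(2):109--137.

\bibitem[Katsevich and Rigollet(2024)]{kr24}
Katsevich, A. and Rigollet, P. (2024).
On the approximation accuracy of Gaussian variational inference.
\emph{The Annals of Statistics}, 52(4):1384--1409.

\bibitem[Lei and Rinaldo(2015)]{lr15}
Lei, J. and Rinaldo, A. (2015).
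Consistency of spectral clustering in stochastic block models.
\emph{The Annals of Statistics}, 43(1):215--237.

\bibitem[Rubin-Delanchy et~al.(2022)]{rctp22}
Rubin-Delanchy, P., Cape, J., Tang, M., and Priebe, C.~E. (2022).
A statistical interpretation of spectral embedding: The generalised random dot
product graph. \emph{Journal of the Royal Statistical Society, Series B},
84(4):1446--1473.

\bibitem[Sussman et~al.(2012)]{stfp12}
Sussman, D.~L., Tang, M., Fishkind, D.~E., and Priebe, C.~E. (2012).
A consistent adjacency spectral embedding for stochastic blockmodel graphs.
\emph{Journal of the American Statistical Association}, 107(499):1119--1128.

\bibitem[Wu and Xie(2025a)]{wx25a}
Wu, D. and Xie, F. (2025a).
SANVI: A fast spectral-assisted network variational inference method with an
extended surrogate likelihood function. arXiv:2509.00562.

\bibitem[Wu and Xie(2025b)]{wx25b}
Wu, D. and Xie, F. (2025b).
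Statistical inference of random graphs with a surrogate likelihood function.
\emph{Journal of Machine Learning Research}, 26(230):1--65.

\bibitem[Xie(2024)]{xie24}
Xie, F. (2024).
Entrywise limit theorems for eigenvectors of signal-plus-noise matrix models with
weak signals. \emph{Bernoulli}, 30(1):388--418. arXiv:2106.09840.

\bibitem[Xie and Wu(2024)]{xw24}
Xie, F. and Wu, D. (2024).
An eigenvector-assisted estimation framework for signal-plus-noise matrix models.
\emph{Biometrika}, 111(2):661--676.

\bibitem[Xie and Xu(2023)]{xx23}
Xie, F. and Xu, Y. (2023).
Efficient estimation for random dot product graphs via a one-step procedure.
\emph{Journal of the American Statistical Association}, 118(541):651--664.

\bibitem[Xu and Campbell(2022)]{xc22}
Xu, Z. and Campbell, T. (2022).
The computational asymptotics of Gaussian variational inference and the Laplace
approximation. \emph{Statistics and Computing}, 32:63.

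\bibitem[Young and Scheinerman(2007)]{ys07}
Young, S.~J. and Scheinerman, E.~R. (2007).
Random dot product graph models for social networks.
In \emph{Algorithms and Models for the Web-Graph}, pages 138--149. Springer.

\end{thebibliography}

\end{document}
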